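# Sharp limits of exponential fitting for nonlinear reaction-diffusion dynamics from finitely many non-local measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear reaction-diffusion equation on an interval, $2n$ widely spaced samples of one non-local measurement locate the first $n$ eigenvalues. We determine what remains of this when the reaction contains a known polynomial nonlinearity, however weak. Our results concern noise-free samples and hold locally, around a generic linearly stable potential and a generic decaying trajectory. We find the exact number $m_n$ of late samples required for the $n$-th eigenvalue. With fewer samples the error stays of the order of the prior uncertainty, and with $m_n$ samples it tends to zero as the sampling times grow. Every such nonlinearity raises $m_n$ from $2n-1$ to $\exp((3.307\ldots+o(1))n^{2/3})$. For $M>m_n$ equispaced samples with step $\Delta\to\infty$, and $M$ outside a sparse set, we prove matching upper and lower error bounds of order $\Delta^{-1}e^{-\rho\Delta}$. The exponent $\rho$ is explicit and grows like $M\log^3M$, compared with $M^3$ in the linear case.

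## I. Introduction and Considered Model

Modal control of a reaction-diffusion equation (RDE) requires the leading eigenvalues $\lambda_1<\lambda_2<\cdots$ of its spatial operator. Katz, Giordano and Batenkov [1] estimate them, for a linear RDE, by fitting $N_1$ exponentials to $2N_1$ equispaced samples. Their first-order condition number for $\lambda_n$, $n\le N_1$, has order

$$\Delta^{-1}\exp\Big(-2\Delta\sum_{j=n+1}^{N_1}(\lambda_j-\lambda_n)\Big)\tag{1}$$

as the step $\Delta$ grows. Each eigenvalue thus costs two samples, and the exponent is cubic in the number of samples. The sequel [2] treats growing $N_1$ and analyzes Prony's method, again for linear equations.

In applications, the linear RDE is usually a linearization. A nonlinear term creates *harmonics*, with decay rates $2\lambda_1$, $\lambda_1+\lambda_2$, and so on. These are familiar from normal forms, invariant manifolds and Koopman theory [3]–[5], and mild nonlinearity has been observed to degrade spectral estimates [6]. Related identification results for parabolic equations use continuous-time data [7], [8], while the lower bounds in [9] concern prediction by linear models. To our knowledge, the cost of the harmonics in samples has not been determined. Their amplitudes are fixed by the equation and the modal amplitudes, so one might hope to remove them at no cost. We show that generically each harmonic costs exactly one sample.

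We study the system

$$z_t=(p(x)z_x)_x+q(x)z+f(z),\qquad z(0,t)=z(1,t)=0,\qquad z(\cdot,0)=z_0,\tag{2}$$

with output

$$y(t)=\langle c,z(\cdot,t)\rangle=\int_0^1c(x)z(x,t)\,dx .$$

Here $p\in C^\infty[0,1]$ is positive and $f(z)=\sum_{d\ge2}f_dz^d$ is a real polynomial. The filter $c\in L^2(0,1)$ is smooth and nowhere zero on some open interval $J$. The functions $p,f,c$ are *known*, while $q$ and $z_0$ are *unknown*. An example is the Fisher–KPP equation, $f=-z^2$, observed through its total mass, $c\equiv1$.

For generic $q$ with $\lambda_1>0$ and generic decaying trajectories, we prove the following.

1. The amplitudes of any finite family of harmonics can be varied independently of each other and of the eigenvalues (Theorem 1 and Lemma 2).
2. The number of late samples needed for $\lambda_n$ is exactly $m_n=2n-1+\#\{\text{harmonics slower than }\lambda_n\}$ (Theorem 2). The lower bound is uniform in the sampling times, so it covers deterministic adaptive sampling. For small initial states, "late" may mean after any prescribed positive time (Corollary 1).
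3. On the sampling grid of [1], we obtain the exact order of the error for every $M>m_n$ outside the set $\{m_j\}$ (Theorem 3).
4. If $f\ne0$, then $\log m_n\sim\kappa n^{2/3}$ with a universal constant $\kappa$ (Proposition 1). So $M$ late samples locate about $(\kappa^{-1}\log M)^{3/2}$ eigenvalues, in place of $M/2$.

All bounds are local in $(q,z_0)$, and we do not track how their constants depend on $n$ and $M$. The upper bounds apply to any exact fit of the data within the local class. They make no claim about computational cost.

## II. Preliminaries

Let $\mathcal H=H_0^1(0,1)$. For $q\in C[0,1]$, let $\mathcal Au=-(pu')'-qu$ with Dirichlet conditions. Its eigenvalues are simple and satisfy $\lambda_j\sim(\pi j/B)^2$, where $B=\int_0^1p^{-1/2}$. We normalize the eigenfunctions by $p(0)\psi_j'(0)=1$. Throughout, "analytic" means real-analytic.

For $q\in C^1[0,1]$, the map $z\mapsto qz+f(z)$ is a continuous polynomial on $\mathcal H$. Hence (2) has a unique maximal mild solution, which depends analytically on $(q,z_0)\in C^1\times\mathcal H$ on compact time intervals [10, Ch. 3]. If $\lambda_1>0$, the basin

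$$\mathcal B(q)=\{z_0:\ z(\cdot,t)\to0\text{ in }\mathcal H\}$$

is open and contains $0$. It is connected, because each of its orbits enters a small ball around $0$.

Let $k=(k_1,k_2,\dots)$ denote a finitely supported multi-index and $e_j$ the $j$-th unit multi-index. Put $|k|=\sum k_j$ and $\mu_k=\sum k_j\lambda_j$, and define

$$\mathbb K=\{k:\ |k|-1\text{ is a sum, possibly empty, of numbers }d-1\text{ with }f_d\neq0\}.$$

Repeated summands are allowed. The *harmonics* are the $k\in\mathbb K$ with $|k|\ge2$. For $k\in\mathbb K$, consider the polynomial

$$F_k(w)=\sum_{d\ge2}f_d\sum_{\substack{k^1+\dots+k^d=k\\ k^i\in\mathbb K}}w_{k^1}\cdots w_{k^d}.$$

If $f_d\ne0$, any sum of $d$ elements of $\mathbb K$ lies in $\mathbb K$. Conversely, every harmonic is an element of $\mathbb K$ plus $d-1$ unit multi-indices, for some $d$ with $f_d\ne0$. Thus $F_{e_j}=0$, while $F_k$ is a nonzero polynomial for every harmonic $k$.

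A finite set $K\subset\mathbb K$ is a *lower set* if $k\in K$, $k'\in\mathbb K$ and $k'\le k$ componentwise imply $k'\in K$. We call $q$ *non-resonant on $K$* if the numbers $\mu_k$, $k\in K\cup\{e_1,e_2,\dots\}$, are distinct. This is an open condition. When it holds, we define the *profiles* recursively by

$$w_{e_j}=\psi_j,\qquad w_k=(\mathcal A-\mu_k)^{-1}F_k(w)\quad(|k|\ge2),\tag{3}$$

and we set

$$\Theta_K(q)=\big((\lambda_j)_{e_j\in K},\ (\langle c,w_k\rangle)_{k\in K}\big).$$

**Remark 1.** Let $\varphi(\cdot;\mu,q)$ solve $-(p\varphi')'-q\varphi=\mu\varphi$ with $\varphi(0)=0$ and $p(0)\varphi'(0)=1$. It is entire in $(\mu,q)$, and $\lambda_j$ is a simple zero of $\varphi(1;\cdot,q)$. So $\lambda_j$ and $\psi_j$ are analytic in $q\in C[0,1]$. For a harmonic $k$, let $\tilde w_k$ solve the differential equation in (3) with zero Cauchy data at $0$. Then

$$w_k=\tilde w_k-\tilde w_k(1)\,\varphi(\cdot;\mu_k,q)/\varphi(1;\mu_k,q).$$

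By induction, each of $w_k$, $\Theta_K$ and $D\Theta_K$ is an analytic map on $C[0,1]$ divided by an analytic function that is nonzero at non-resonant $q$.

Suppose $\lambda_1>0$. Let $\nu_1\le\nu_2\le\cdots$ list each eigenvalue twice and the rate $\mu_k$ of each harmonic once. Define

$$m_n=2n-1+\#\{k\in\mathbb K:\ |k|\ge2,\ \mu_k<\lambda_n\},\qquad \rho(n,M)=\sum_{i=m_n+2}^{M}(\nu_i-\lambda_n).\tag{4}$$

Thus $m_n$ is the first position of $\lambda_n$ in the list.

**Proposition 1.** *Let $\lambda_1>0$, $f\ne0$ and $\kappa=3\big(\sqrt\pi\,\zeta(3/2)/4\big)^{2/3}=3.307\ldots$ Then $\log m_n\sim\kappa n^{2/3}$ as $n\to\infty$. For fixed $n$ and $M\to\infty$,*

$$\rho(n,M)\sim\frac{\pi^2}{B^2\kappa^3}\,M\log^3M .$$

*If instead $f=0$, then $m_n=2n-1$ and $\rho(n,M)\sim\pi^2M^3/(12B^2)$.*

*Proof.* Let $\mathcal N(\Lambda)$ count all multi-indices with $\mu_k\le\Lambda$. Comparison with an integral gives, as $s\downarrow0$,

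$$\log\int e^{-s\Lambda}d\mathcal N(\Lambda)=-\sum_j\log(1-e^{-s\lambda_j})\sim As^{-1/2},\qquad A=\frac{B\,\zeta(3/2)}{2\sqrt\pi}.$$

By Kohlbecker's Tauberian theorem [11], a nondecreasing function with this Laplace asymptotics satisfies

$$\log\mathcal N(\Lambda)\sim3(A/2)^{2/3}\Lambda^{1/3}=\kappa(B^2\Lambda/\pi^2)^{1/3}.$$

Choose $d$ with $f_d\ne0$. Every multi-index enters $\mathbb K$ after adding at most $d-1$ copies of $e_1$. Therefore

$$\mathcal N(\Lambda-d\lambda_1)/d\le\#\{i:\nu_i\le\Lambda\}\le2\mathcal N(\Lambda).$$

This gives the asymptotics of $\log m_n$, and also $\nu_i\sim(\pi/B)^2(\kappa^{-1}\log i)^3$. For $f=0$ we have $\nu_i\sim(\pi i/2B)^2$. Summing over $i$ gives both formulas for $\rho$. ∎

The number $\kappa$ is the Hardy–Ramanujan constant for partitions into squares [12].

We next need an expansion of Foias–Saut type [3], with control of its dependence on parameters. A star marks quantities belonging to a reference system. Let $\mathcal X_\Lambda$ be the space of continuous maps from the closed sector $|\arg t|\le\pi/4$ into the complexification of $\mathcal H$ that are holomorphic inside, real for real $t$, and have finite norm $\sup e^{\Lambda\operatorname{Re}t}\|R(t)\|_{\mathcal H}$.

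**Proposition 2.** *Let $q^*$ be smooth, with positive and rationally independent eigenvalues. Let $\Lambda>\lambda_1^*$ differ from all $\mu_k^*$, $k\in\mathbb K$. Put $K=\{k\in\mathbb K:\mu_k^*<\Lambda\}$, and let $P$ be the spectral projection of $\mathcal A^*$ onto its $N$ eigenvalues below $\Lambda$.*

*(a) Near $(q^*,0)\in C^1\times\mathcal H$ there are analytic coordinates $(h,\xi,\eta)$, with $h=q-q^*$, $\xi\in\mathbb R^N$ and $\eta\in\ker P$, such that*

$$z(\cdot,t)=\sum_{k\in K}\xi^ke^{-\mu_kt}w_k+R(t).$$

*The remainder $R\in\mathcal X_\Lambda$ is analytic in these coordinates. Up to second-order terms, $R=e^{-t\mathcal A^*}\eta$ and $z_0=\sum_j\xi_j\psi_j^*+\eta$.*

*(b) Let $z_0^*\in\mathcal B(q^*)$. There are $\tau>0$ and an analytic function $\xi$ of $\sigma=(q,z_0)$, defined near $\sigma^*=(q^*,z_0^*)$, such that*

$$y(t)=\sum_{k\in K}a_ke^{-\mu_kt}+r(t),\qquad a_k=\xi^k\langle c,w_k\rangle,\tag{5}$$

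*where $r(t)=O(e^{-\Lambda t})$ and, for every $l\ge0$,*

$$|\partial_t^l(r-r^*)(t)|\le C_l\|\sigma-\sigma^*\|_{C^1\times\mathcal H}\,e^{-\Lambda t},\qquad t\ge\tau.\tag{6}$$

*Proof.* Put $Z=\sum_{k\in K}\xi^ke^{-\mu_kt}w_k$ and $F=f(Z)-Z_t-\mathcal AZ$. By (3), $F$ is a finite combination of terms $\xi^ke^{-\mu_kt}$ times products of profiles, where $k$ is a harmonic outside $K$. Hence $Z\in\mathcal X_0$ and $F\in\mathcal X_\Lambda$ are analytic in $(h,\xi)$ near $0$, and $F=O(|\xi|^2)$.

Since $\lambda_N^*<\Lambda<\lambda_{N+1}^*$, the operator

$$(\mathcal Gg)(t)=\int_0^te^{-(t-s)\mathcal A^*}(I-P)g(s)\,ds-\int_0^\infty e^{s\mathcal A^*}Pg(t+s)\,ds$$

is bounded on $\mathcal X_\Lambda$. Its first integral is taken along a segment. The function $Z+R$ solves the equation in (2) whenever

$$R=e^{-t\mathcal A^*}\eta+\mathcal G\big[hR+f(Z+R)-f(Z)+F\big].$$

The bracket is an analytic $\mathcal X_\Lambda$-valued function of $(h,\xi,R)$ that vanishes to second order at $0$. The implicit function theorem gives $R(h,\xi,\eta)$ with the stated linear part. Applying the inverse function theorem to $(h,\xi,\eta)\mapsto(h,Z(0)+R(0))$ proves (a).

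For (b), choose $\tau'$ so that $(q^*,z^*(\cdot,\tau'))$ lies in the neighborhood from (a). Apply (a) to $(q,z(\cdot,\tau'))$ and multiply each $\xi_j$ by $e^{\lambda_j\tau'}$. Analytic maps are locally Lipschitz, so Cauchy's estimates give (6) with $\tau=\tau'+1$. ∎

For $q=q^*$, the vector $\xi_j\psi_j^*$ is the coefficient of $e^{-\lambda_j^*t}$ in the expansion of $z$. So $\xi_j$ is independent of $\Lambda$ and $\tau'$, and it defines an analytic function on all of $\mathcal B(q^*)$.

## III. The Identification Objective

### A. Reference system and standing assumptions

We work near a reference pair $\sigma^*=(q^*,z_0^*)$. From now on, $\nu_i$, $m_n$ and $\rho(n,M)$ refer to $q^*$.

**Assumption 1.** The potential $q^*$ is smooth, and:

1. its eigenvalues are positive and rationally independent;
2. $\langle c,\psi_j^*\rangle\ne0$ for all $j$;
3. $D\Theta_K(q^*)$ is onto for every lower set $K$.

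**Assumption 2.** The state $z_0^*$ lies in $\mathcal B(q^*)$, and $\xi_j(z_0^*)\ne0$ for all $j$. The functionals $\langle c,\cdot\rangle,D\xi_1(z_0^*),D\xi_2(z_0^*),\dots$ on $\mathcal H$ are linearly independent.

Theorem 1 below shows that both assumptions hold generically. They imply $a_{e_j}^*\ne0$, so every eigenvalue is visible in the output.

### B. Error criterion and considered regimes

Let $\mathcal U_\epsilon$ be the set of pairs $\sigma=(q,z_0)$ with $q$ smooth and $\|\sigma-\sigma^*\|_{C^1\times\mathcal H}\le\epsilon$.

**Definition 1.** For a finite set $\mathcal T$ of sampling times, the *identification error* is

$$\mathcal E_n(\mathcal T,\epsilon)=\sup\{|\lambda_n-\lambda_n^*|:\ \sigma\in\mathcal U_\epsilon,\ y=y^*\text{ on }\mathcal T\}.$$

This quantity has the following meaning.

- Any element of $\mathcal U_\epsilon$ that fits the samples of $y^*$ estimates $\lambda_n^*$ within $\mathcal E_n$. Exact fitting is also the criterion used in [1].
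- No deterministic estimator has worst-case error below $\mathcal E_n/2$ on $\mathcal U_\epsilon$. For an adaptive estimator, take $\mathcal T$ to be the times it selects on $\sigma^*$. It behaves identically on every system with the same values on $\mathcal T$.
- We always have $\mathcal E_n=O(\epsilon)$. So $\mathcal E_n\asymp\epsilon$ means that the samples improve on the prior information by at most a constant factor.

We consider arbitrary sets $\mathcal T$ and also the regime of [1]:

$$\mathcal T_\Delta=\{0,\Delta,\dots,(M-1)\Delta\},\qquad M\text{ fixed},\quad\Delta\to\infty.$$

Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $p,f,c,\sigma^*,n,M$. They never depend on $\epsilon$, $\sigma$ or the sampling times.

## IV. Identification Problem: Independence of the Harmonics

We treat $q$ as a control in the equations for the profiles. Surjectivity of $D\Theta_K$ then becomes non-singularity of this control, in the sense of [13]. We prove it first for rough $q$, and pass to smooth $q$ by analyticity. The use of roughness to separate drift from control is modeled on Norris-type lemmas [14]. Generating powers of a parameter by Lie brackets is a device from ensemble control [15].

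**Lemma 1.** *Let $q\in C[0,1]$ be nowhere differentiable and non-resonant on a lower set $K$. Then $D\Theta_K(q)$ is onto, and the profiles $w_k$, $k\in K$, are linearly independent.*

*Proof.* Put $v_k=pw_k'$ and $\iota_k(x)=\int_0^xcw_k$. The vector $\mathbf s=(w_k,v_k,\iota_k)_{k\in K}$ solves

$$w_k'=v_k/p,\qquad v_k'=-(q+\mu_k)w_k-F_k(w),\qquad\iota_k'=cw_k.\tag{7}$$

Regard $w_k,v_k,\iota_k$ as coordinates, and define the vector fields

$$Y_k=w_k\partial_{v_k},\qquad H_k=w_k\partial_{w_k}-v_k\partial_{v_k},\qquad Y=\sum_kY_k,\qquad H=\sum_kH_k,$$

$$X_0=\sum_kv_k\partial_{w_k},\qquad X_1=\sum_k\mu_kY_k,\qquad X_\iota=\sum_kw_k\partial_{\iota_k}.$$

For $d\ge2$, let $X_d$ be the part of $\sum_kF_k\partial_{v_k}$ with coefficients of degree $d$. Then (7) reads $\mathbf s'=X-qY$, where

$$X=p^{-1}X_0-X_1-\sum_{d\ge2}X_d+cX_\iota .$$

Direct computation gives

$$[Y_k,X_0]=H_k,\qquad[H_k,X_1]=2\mu_kY_k,\qquad[H_k,X_\iota]=w_k\partial_{\iota_k}.$$

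Bracketing $Y$ alternately with $X_0$ and $X_1$ produces $\sum_k(2\mu_k)^lY_k$ for every $l$. Since the $\mu_k$ are distinct, we conclude:

> (∗) Each of $Y_k$, $H_k$ and $w_k\partial_{\iota_k}$ is a linear combination of $Y$ and its iterated brackets with $X_0,X_1,X_\iota$.

*Step 1: two invariant spaces.* Fix an open interval $J'\subset J$ and a row vector solution $\chi$ of the adjoint equation $\chi'=-\chi\,\partial_{\mathbf s}(X-qY)$. Consider two kinds of objects $U$, both polynomial in $\mathbf s$ with coefficients in $C^\infty(J')$:

- functions, for which we put $\overline U(x)=U(x,\mathbf s(x))$;
- vector fields with no $\partial_x$ component, for which we put $\overline U(x)=\chi(x)U(x,\mathbf s(x))$.

Let $\mathfrak m$ and $\mathfrak m_\chi$ be the respective spaces of objects with $\overline U\equiv0$ on $J'$. A vector field $V$ acts on functions by differentiation and on vector fields by the bracket. Denote both actions by $\mathcal L_V$. We claim that both spaces are invariant under $Y,X_0,X_1,X_\iota$.

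Every $\overline U$ is $C^1$ on $J'$. With $\hat X=\partial_x+X$, we have

$$\overline U{}'=\overline{\mathcal L_{\hat X}U}-q\,\overline{\mathcal L_YU}.$$

Suppose $\overline U\equiv0$. If $\overline{\mathcal L_YU}$ were nonzero at some point, then $q$ would be a quotient of $C^1$ functions near that point. This is excluded, so both terms on the right vanish. Both spaces are therefore invariant under $Y$ and $\hat X$. Since $[Y,\hat X]=p^{-1}H$, they are also invariant under $H$.

The operator $\mathcal L_H$ is diagonal on monomials, so each space contains the $\mathcal L_H$-eigencomponents of its elements. The fields

$$\partial_x,\quad X_0,\quad X_1,\quad X_d\ (d\ge2),\quad X_\iota$$

shift the eigenvalue by $0,\,-2,\,2,\,d+1,\,1$, respectively. These shifts are distinct, so each summand of $\hat X$ preserves both spaces. As $p$ and $c$ do not vanish on $J'$, the claim follows.

*Step 2: no profile vanishes on a subinterval of $J$.* By (∗), $\mathfrak m$ is invariant under every $H_k$. On polynomials in $w$, the field $H_k$ acts as the Euler operator in $w_k$. Hence, if such a polynomial lies in $\mathfrak m$, so does each of its monomials.

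We use induction on $|k|$. Eigenfunctions have isolated zeros. If $k$ is a harmonic and $w_k\equiv0$ on $J'$, then (7) gives $F_k\in\mathfrak m$. Since $F_k$ is a nonzero polynomial, some product of profiles of lower order vanishes on $J'$. This is impossible, because each factor is nonzero on a dense open subset of $J$.

A linear relation $\sum\beta_kw_k=0$ also splits into monomials, so it is trivial.

*Step 3: the endpoint map.* Keep $\mathbf s(0)$ and the $\mu_k$ fixed in (7), and consider the map $q\mapsto\mathbf s(1)$. Its derivative in the direction $h$, multiplied by $\chi(1)$, equals $-\int_0^1h\,\chi Y\,dx$.

If this derivative is not onto, there is a nonzero adjoint solution with $\chi Y\equiv0$. Taking $J'=J$, we get $Y\in\mathfrak m_\chi$. By Step 1, all the fields in (∗) then lie in $\mathfrak m_\chi$. By Step 2, there is $x_0\in J$ at which all $w_k$ are nonzero, and there these fields span the state space. So $\chi(x_0)=0$, a contradiction.

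*Step 4: conclusion.* In (7), replace $q$ by $\tilde q$ and $\mu_k$ by $\sum k_j\ell_j$, keeping $\mathbf s(0)$ fixed. By Step 3 and the implicit function theorem, there is a $C^1$ map $(\ell,I)\mapsto\tilde q$, defined near $\Theta_K(q)$ and sending this point to $q$, such that $w_k(1)=0$ and $\iota_k(1)=I_k$ for all $k\in K$.

Then $\ell_j$ is an eigenvalue for $\tilde q$, and by continuity it is the $j$-th one. By non-resonance, the $w_k$ are the profiles of $\tilde q$. Thus $\Theta_K(\tilde q)=(\ell,I)$, and $D\Theta_K(q)$ is onto. ∎

**Theorem 1.** *Fix $p,f,c$ as in Section I. Assumption 1 holds on a residual subset of $\{q\in C^\infty[0,1]:\lambda_1>0\}$. For every $q^*$ satisfying it, Assumption 2 holds on a residual subset of $\mathcal B(q^*)$.*

*Proof.* An analytic function on $C[0,1]$ that is not identically zero is nonzero on a dense open subset of $C[0,1]$. The same holds in $C^\infty[0,1]$: the function is nonzero at some smooth point, and we may restrict it to lines through that point.

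Every $q$ is non-resonant on $\{e_1,\dots,e_N\}$. Lemma 1 for these sets shows that none of the functions $\langle c,\psi_j\rangle$, and no nontrivial integer combination of eigenvalues, vanishes identically.

Nowhere differentiable functions are residual in $C[0,1]$. By Baire's theorem, one of them has rationally independent eigenvalues. At this potential, Lemma 1 gives for each $K$ a nonzero maximal minor of $D\Theta_K$, taken along fixed directions. By Remark 1, this minor has an analytic numerator that is not identically zero.

Given $\lambda_1>0$, Assumption 1 thus follows from the non-vanishing of countably many nontrivial analytic functions. This proves the first assertion.

For the second, Proposition 2(a) gives $D\xi_j(0)\psi_i^*=\delta_{ij}$, so $\xi_j\not\equiv0$. The determinant of $D\xi_1,\dots,D\xi_N,\langle c,\cdot\rangle$ evaluated on $\psi_1^*,\dots,\psi_{N+1}^*$ equals $\langle c,\psi_{N+1}^*\rangle\ne0$ at $z_0=0$. These countably many functions are analytic on the connected set $\mathcal B(q^*)$, so their zero sets are nowhere dense. ∎

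## V. Identification Problem: Sharp Bounds

Assumptions 1 and 2 hold throughout this section. Fix $\Lambda,K,N$ as in Proposition 2, and put $L=|K|+N$. The indices $1,\dots,L$ split into *blocks* on which $\nu_i$ is constant. There is a single block for each harmonic in $K$, and a double block $\{m_j,m_j+1\}$ for each $j\le N$.

Let $4\gamma$ be the least distance between distinct numbers among $0,\nu_1,\dots,\nu_L,\Lambda$. We take $\sigma$ so close to $\sigma^*$ that (6) holds and

$$\delta:=\max_{k\in K}|\mu_k-\mu_k^*|\le\gamma/(2L).$$

For $k\in K$, let $i$ be the first index with $\nu_i=\mu_k^*$, and set

$$b_i=a_k-a_k^*,\qquad u_i=e^{-\mu_kt},\qquad\alpha_i=\mu_k.$$

For the remaining indices $i=m_j+1$, set

$$b_i=a_{e_j}^*(\lambda_j^*-\lambda_j),\qquad u_i=\sum_{k\in K}k_j\frac{a_k^*}{a_{e_j}^*}\,g_k,\qquad\alpha_i=\lambda_j^*,$$

where $g_k(t)=t\int_0^1e^{-(\mu_k^*+s(\mu_k-\mu_k^*))t}ds$. Since $e^{-\mu_kt}-e^{-\mu_k^*t}=(\mu_k^*-\mu_k)g_k$, formula (5) gives the exact identity

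$$y-y^*=\sum_{i=1}^Lb_iu_i+r-r^*.\tag{8}$$

Write $b=(b_1,\dots,b_L)$ and $b_0=r(0)-r^*(0)$. Both are $O(\|\sigma-\sigma^*\|)$.

**Lemma 2.** *The map $\sigma\mapsto(b_0,b)$ has a $C^1$ local right inverse $\sigma(b_0,b)$ with $\sigma(0,0)=\sigma^*$. Its potentials lie in a finite-dimensional affine subspace of $C^\infty[0,1]$.*

*Proof.* The derivative of $(q,z_0)\mapsto(\Theta_K(q),\xi,y(0))$ at $\sigma^*$ is block triangular, and its diagonal blocks are onto by the assumptions. Since $(\xi^*)^k\ne0$, the derivative of $\sigma\mapsto((\lambda_j),(a_k),y(0))$ is onto as well. The vector $(b_0,b)$ is an invertible affine function of these quantities. By density, there are $L+1$ directions with smooth potential components on which the derivative is invertible. The inverse function theorem finishes the proof. ∎

The next two lemmas provide uniformity in the sampling times. Let $W_i=W(u_1,\dots,u_i)$ be the Wronskian, with $W_0=1$. Put

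$$\omega_i=W_i/W_{i-1},\qquad D_iu=W(u_1,\dots,u_i,u)/W_i.$$

On an interval where no $W_i$ vanishes, Pólya's factorization [16] gives

$$D_{i-1}u_i=\omega_i,\qquad D_iu_l=0\quad(l\le i),\qquad(D_{i-1}u/\omega_i)'=D_iu/\omega_i.\tag{9}$$

By Rolle's theorem, $D_iu$ then has a zero between any two zeros of $D_{i-1}u$.

**Lemma 3.** *There is $T_0\ge\tau$ such that, on $[T_0,\infty)$ and uniformly in $\sigma$, no $W_i$ vanishes, $|\omega_i|\asymp e^{-\alpha_it}$, and the operators $D_i$ have bounded coefficients.*

*Proof.* Let $u_i^0=g_{e_j}$ if $i=m_j+1$, and $u_i^0=u_i$ otherwise. The Vandermonde formula gives

$$W(u_1^0,\dots,u_i^0)=V_i\,e^{-(\alpha_1+\dots+\alpha_i)t}.$$

Here $|V_i|$ is the product of $|\alpha_l-\alpha_{l'}|$ over pairs $l<l'\le i$ in different blocks, so $|V_i|\asymp1$. The case $\lambda_j=\lambda_j^*$ follows by continuity.

Each derivative of $u_i^0$ is $O((1+t)e^{-(\nu_i-\delta)t})$. Each derivative of $u_i-u_i^0$ obeys this bound with an extra factor $e^{-4\gamma t}$. Since $2L\delta\le\gamma$, multilinearity yields

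$$W_i=V_i\,e^{-(\alpha_1+\dots+\alpha_i)t}\big(1+O(e^{-\gamma t})\big),$$

with the same bound for each derivative of the error term. The assertions follow, because $D_i=(\partial_t-\omega_i'/\omega_i)D_{i-1}$. ∎

**Lemma 4.** *Let $M\le L$ be the last index of a block, and put*

$$\|g\|_T=\max_{0\le l\le M}\ \sup_{t\ge T}\ e^{(\nu_M+2\gamma)t}|g^{(l)}(t)|.$$

*Let $T\ge T_0+1$ and $\|g\|_{T-1}<\infty$. For any $M$ distinct nodes in $[T,\infty)$, there is a unique $\beta\in\mathbb R^M$ such that $\sum_{i\le M}\beta_iu_i+g$ vanishes at the nodes. It satisfies $|\beta|\le C\|g\|_{T-1}$, with $C$ independent of $T$, $\sigma$ and the nodes.*

*Proof.* Multiply $g$ by a translate of a fixed smooth cutoff that equals $0$ before $T-1$ and $1$ after $T$. It then suffices to prove that every solution $\beta$ satisfies $|\beta|\le C$ when $\|g\|_{T_0}\le1$. Taking $g=0$ gives uniqueness, and hence existence.

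Let $U_i=D_i(\sum_l\beta_lu_l+g)$. This function has at least $M-i$ zeros in $[T_0,\infty)$. We prove by descending induction over the last indices $i$ of blocks that

$$|U_i(t)|\le Ce^{-(\nu_i+2\gamma)t},\qquad t\ge T_0.\tag{10}$$

For $i=M$ this holds because $U_M=D_Mg$. Assume (10) for some $i$. If $s$ is any zero of $U_{i-1}$, integrating (9) from $s$ gives

$$|U_{i-1}(t)/\omega_i(t)|\le Ce^{-\gamma\min(t,s)}.\tag{11}$$

For a single block, this implies (10) at $i-1$, since $\nu_{i-1}\le\nu_i-4\gamma$.

For a double block, choose zeros $s_1<s_2$ of $U_{i-2}$, and take $s\in(s_1,s_2)$. Since $|\omega_i/\omega_{i-1}|\le Ce^{\delta t}$, a second integration gives

$$\Big|\frac{U_{i-2}(t)}{\omega_{i-1}(t)}\Big|\le C\Big|\int_{s_1}^te^{\delta u-\gamma\min(u,s)}du\Big|\le C(1+t)e^{\delta t}.$$

Indeed, the part of the integration range below $s$ contributes $O(1)$, and the rest lies in $[s,t]$. This implies (10) at $i-2$, with the convention $\nu_0=0$.

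By (10) and (11), all the values $U_0(T_0),\dots,U_{M-1}(T_0)$ are $O(1)$. The relations

$$U_{i-1}=\beta_i\omega_i+\sum_{l>i}\beta_lD_{i-1}u_l+D_{i-1}g,$$

evaluated at $T_0$, form a triangular system with bounded entries and diagonal bounded away from zero. Hence $|\beta|\le C$. ∎

We can now determine the number of samples.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\ge1$. There are $T,C,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) If $\mathcal T\subset\{0\}\cup[T,\infty)$ contains fewer than $m_n$ positive times, then*

$$\mathcal E_n(\mathcal T,\epsilon)\ge\epsilon/C.$$

*In fact, every number within $\epsilon/C$ of $\lambda_n^*$ is the $n$-th eigenvalue of a system in $\mathcal U_\epsilon$ with exactly the same samples as $\sigma^*$.*

*(b) If $\mathcal T\subset[T,\infty)$ contains $m_n$ times, then*

$$\mathcal E_n(\mathcal T,\epsilon)\le C\epsilon/\min\mathcal T.$$

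*Proof.* Choose $\Lambda$ just above $\lambda_n^*$, so that $N=n$ and $L=m_n+1$.

(a) Put $M=m_n-1$. By adding nodes, we may assume that $\mathcal T$ has exactly $M$ positive times. For small $\beta\in\mathbb R^M$ and $\theta\in\mathbb R$, Lemma 2 supplies a system with

$$b=(\beta,0,\theta),\qquad b_0=-\sum_{k\in K}(a_k-a_k^*).$$

Here $b_0$ is a linear function of $b$, chosen so that $y(0)=y^*(0)$. We have

$$\lambda_n-\lambda_n^*=-\theta/a_{e_n}^*,\qquad\|\sigma-\sigma^*\|\le C(|\beta|+|\theta|).$$

This settles $n=1$, where $M=0$. For $n\ge2$, identity (8) reads

$$y-y^*=\sum_{i\le M}\beta_iu_i+g,\qquad g=\theta u_{M+2}+r-r^*.$$

By (6), $\|g\|_{T-1}\le C|\theta|+Ce^{-\gamma T}|\beta|$.

Fix $\theta$, and let $\Gamma(\beta)$ be the vector given by Lemma 4 for these $u_i$ and $g$, with the positive times of $\mathcal T$ as nodes. It is continuous in $\beta$, since it solves an invertible linear system with continuous data. For a sufficiently large fixed $T$,

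$$|\Gamma(\beta)|\le C_1|\theta|+|\beta|/2 .$$

By Brouwer's theorem, $\Gamma$ has a fixed point in the ball $|\beta|\le2C_1|\theta|$. The corresponding system satisfies $y=y^*$ on $\mathcal T$ and lies within $C|\theta|$ of $\sigma^*$. This proves (a).

(b) Put $M=m_n$, and let $\sigma\in\mathcal U_\epsilon$ fit the samples. Write $h=\lambda_n-\lambda_n^*$, so $h=O(\epsilon)$. The function $D_{M-1}(y-y^*)$ vanishes at some $s\ge\min\mathcal T$. Dividing by $\omega_M(s)$ and using (6), (8) and (9), we obtain

$$b_M+b_{M+1}\Omega(s)=O(\epsilon),\qquad\Omega=D_{M-1}u_{M+1}/\omega_M.$$

We have $\Omega(T_0)=O(1)$. The derivative $\Omega'=\omega_{M+1}/\omega_M$ has constant sign and size $\asymp e^{ht}$. Since $b_M=O(\epsilon)$ and $|b_{M+1}|\asymp|h|$, it follows that

$$|e^{hs}-e^{hT_0}|=|h|\int_{T_0}^se^{ht}dt\le C\epsilon.$$

Thus $|e^{hs}-1|\le C\epsilon$. For small $\epsilon_0$ this gives $|h|\le C\epsilon/s$. ∎

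The waiting time $T$ in the lower bound can be shortened or removed for suitable reference states.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $n\ge2$. In each case below, $\mathcal E_n(\mathcal T,\epsilon)\ge\epsilon/C$ for small $\epsilon$, uniformly over all indicated sets $\mathcal T$ with fewer than $m_n$ elements.*

*(a) The reference state is replaced by $z^*(\cdot,T)$, and $\mathcal T\subset[0,\infty)$ is arbitrary.*

*(b) A time $t_*>0$ is given, $\|z_0^*\|_{\mathcal H}$ is small enough in terms of $p,f,c,q^*,n,t_*$, and $\mathcal T\subset[t_*,\infty)$. Here $C$ may also depend on $t_*$.*

*Proof.* (a) Apply Theorem 2(a) to $T+\mathcal T$, and use the Lipschitz dependence of $z(\cdot,T)$ on $\sigma$.

(b) Put $M=m_n-1$. Use Proposition 2(a) with $q=q^*$ and a cutoff above $\lambda_{n+M}^*$. For $n<j\le n+M$, let $y_j=\partial y/\partial\xi_j$, evaluated at $z_0^*$. Then

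$$e^{\lambda_j^*t}y_j(t)=\langle c,\psi_j^*\rangle+O(\|z_0^*\|)$$

uniformly on $[t_*,\infty)$, with the same error bound for the first $M$ derivatives.

For small $z_0^*$, the Wronskians of $y_{n+1},\dots,y_{n+i}$, $i\le M$, therefore have no zeros on $[t_*,\infty)$. By the factorization (9) for these functions and Rolle's theorem, their span solves every Hermite interpolation problem there with at most $M$ conditions. Varying $\xi_{n+1},\dots,\xi_{n+M}$ leaves the vector $b$ from the proof of Theorem 2 unchanged.

Fix a point of the compact set $[t_*,\infty]^M$ with $M'$ finite coordinates, and let $\mathbf t'=(t_1,\dots,t_{M'})$ vary near these coordinates. Using divided differences, consider

$$\sigma\mapsto\big(b,\ (y-y^*)[t_1],\ \dots,\ (y-y^*)[t_1,\dots,t_{M'}]\big).$$

This map is $C^1$ in $(\sigma,\mathbf t')$ and vanishes at $\sigma^*$. By Lemma 2 and the previous paragraph, its derivative in $\sigma$ is onto there. The implicit function theorem, applied along finitely many directions as in Lemma 2, gives systems $\sigma(b;\mathbf t')$ with prescribed $b$ that match the samples at $\mathbf t'$. They depend continuously on $b$ and lie within $C|b|$ of $\sigma^*$.

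Use these systems in the proof of Theorem 2(a) to match the remaining samples, which are late. This proves the bound in a neighborhood of the chosen point. Finitely many such neighborhoods cover $[t_*,\infty]^M$. ∎

**Remark 2.** In [1], the filter has $N_1$ known nonzero modal coefficients, followed by $N_2$ small unknown ones. The bound of Theorem 2(a), for $\mathcal T\subset[T,\infty)$, also holds in that model, for generic $(q^*,z_0^*)$, any $N_1\ge n$ and sufficiently large $N_2$. To see this, append the unknown coefficients to $\sigma$.

Lemma 1 and the proof of Theorem 1, applied to Gram determinants, show that all profiles are linearly independent for generic $q^*$. So, for large $N_2$, the harmonic profiles in $K$ have independent projections onto $\psi^*_{N_1+1},\dots,\psi^*_{N_1+N_2}$. The derivative of $b$ is then block triangular and onto: $q$ controls the eigenvalues, $z_0$ controls the $a_{e_j}$, and the unknown filter coefficients control the other $a_k$. This replaces Lemma 2, and the fixed-point argument is unchanged.

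We finish with the regime of [1].

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $n,M\ge1$. There are $\epsilon_0,\Delta_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $\Delta\ge\Delta_0$,*

$$\mathcal E_n(\mathcal T_\Delta,\epsilon)\asymp\begin{cases}\epsilon,&M\le m_n,\\[2pt] \epsilon\,\Delta^{-1}e^{-\rho(n,M)\Delta},&M>m_n\text{ and }M\notin\{m_1,m_2,\dots\}.\end{cases}$$

*Proof.* The first case follows from Theorem 2(a). In the second case $\nu_M<\nu_{M+1}$. Choose $\Lambda$ between these two numbers, so that $L=M$.

*Step 1: rescaling.* For $0\le l<M$ and $1\le i\le M$, put

$$S_l=\sum_{j=M-l+1}^M\nu_j,\qquad\rho_i=\sum_{j=i+1}^M(\nu_j-\nu_i),\qquad E_{li}=l\nu_i+\rho_i-S_l.$$

Then

$$E_{li}=\sum_{j=i+1}^{M-l}(\nu_j-\nu_i)\quad(i\le M-l),\qquad E_{li}=\sum_{j=M-l+1}^{i}(\nu_i-\nu_j)\quad(i>M-l).$$

So $E_{li}=0$ when $\nu_i\in\{\nu_{M-l},\nu_{M-l+1}\}$, and $E_{li}\ge4\gamma$ otherwise.

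Call the indices $m_j+1$ *slope indices*. Put $\tilde b_i=\Delta e^{\rho_i\Delta}b_i$ for slope indices, and $\tilde b_i=e^{\rho_i\Delta}b_i$ for the others. Define a matrix $G$ by

$$G_{li}=\begin{cases}0,&E_{li}>0,\\ l,&E_{li}=0\text{ and }i\text{ is a slope index},\\ 1,&\text{otherwise}.\end{cases}$$

Suppose $\vartheta:=\Delta\max_{j\le N}|\lambda_j-\lambda_j^*|\le1$. For slope indices we have

$$\Delta^{-1}e^{l\nu_i\Delta}u_i(l\Delta)=l+O(\vartheta+e^{-\gamma\Delta}),$$

and for the others $e^{l\nu_i\Delta}u_i(l\Delta)=1+O(\vartheta)$. Also $S_l\le l(\Lambda-4\gamma)$. Hence (6) and (8) give

$$\operatorname{col}\big\{e^{S_l\Delta}(y-y^*)(l\Delta)\big\}_{l=0}^{M-1}=G\tilde b+b_0\mathbf e+\mathbf r,\tag{12}$$

where $\mathbf e=(1,0,\dots,0)^\top$ and

$$|\mathbf r|\le C(\vartheta+e^{-\gamma\Delta})|\tilde b|+Ce^{-\gamma\Delta}\|\sigma-\sigma^*\|.\tag{13}$$

*Step 2: the matrix $G$.* The columns of a block $\{i_0,\dots,i_1\}$ are supported on the rows $M-i_1\le l\le M-i_0+1$. The last of these rows is the first row of the next slower block; for the slowest block it is absent. Thus, with the blocks taken from fastest to slowest, $G$ is block triangular. Its diagonal blocks are $1$ or $\left[\begin{smallmatrix}1&l\\1&l+1\end{smallmatrix}\right]$, so $G$ is invertible.

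Solve $G\mathbf x=\mathbf e$ in this order. The fastest block contributes $1$ to row $0$. A single block contributes the same value to its two rows. A double block contributes an affine function of $l$ that vanishes on its middle row, so its first and last values are opposite. On a shared row, the two contributions cancel. By induction, every block contributes $\pm1$ to its first row. Therefore

$$(G^{-1}\mathbf e)_i=\pm1\quad\text{for every slope index }i.\tag{14}$$

*Step 3: upper bound.* Let $\sigma\in\mathcal U_\epsilon$ fit the samples. For $j\le N$ we have $m_j\le M-1$. Theorem 2(b), applied to the times $\Delta,\dots,m_j\Delta$, gives $\vartheta\le C\epsilon$. The left side of (12) vanishes, so (13) yields $|\tilde b|\le C\epsilon$ for small $\epsilon$ and large $\Delta$. The upper bound now follows from

$$|\tilde b_{m_n+1}|=|a_{e_n}^*|\,\Delta e^{\rho(n,M)\Delta}\,|\lambda_n-\lambda_n^*|.\tag{15}$$

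*Step 4: lower bound.* Fix a small $b_0>0$, and let $\tilde b$ range over the ball $|\tilde b+b_0G^{-1}\mathbf e|\le b_0/2$. For $\Delta\ge1$ we have $|b|\le|\tilde b|\le Cb_0$. The system $\sigma(b_0,b)$ of Lemma 2 therefore satisfies $\|\sigma-\sigma^*\|\le Cb_0$ and $\vartheta\le C|\tilde b|\le Cb_0$. By (13),

$$|\mathbf r|\le C(b_0+e^{-\gamma\Delta})b_0.$$

For small $b_0$ and large $\Delta$, the continuous map $\tilde b\mapsto-G^{-1}(b_0\mathbf e+\mathbf r)$ sends the ball into itself. At a fixed point all samples agree, by (12), and $|\tilde b_{m_n+1}|\ge b_0/2$, by (14). Take $b_0$ to be a small constant times $\epsilon$, and apply (15). ∎

**Remark 3.** For $f=0$ and $M=2N_1\ge2n$, the rate in Theorem 3 is (1). For an excluded value $M=m_j>m_n$, the error lies between the errors for $M-1$ and $M+1$ samples. The potentials constructed in the lower bounds lie in a fixed finite-dimensional affine space of smooth functions. These bounds therefore persist if the $C^1$ norm in $\mathcal U_\epsilon$ is replaced by any $C^l$ norm.

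## VI. Numerical Example

Take $p\equiv0.1$, and let $q^*$ be a generic potential close to the constant $0.1$. These constants are the coefficients simulated in [1]. For the constant potential, $\lambda_j=0.1(\pi^2j^2-1)$. Since $\pi^2$ is irrational, no harmonic rate equals an eigenvalue, so $m_1,\dots,m_5$ are unchanged by small perturbations. Direct enumeration in (4) gives the following values, with $\rho$ rounded.

| $f(z)$ | $m_1$ | $m_2$ | $m_3$ | $m_4$ | $m_5$ | $\rho(1,8)$ |
|---|---|---|---|---|---|---|
| $0$ | 1 | 3 | 5 | 7 | 9 | 51.3 |
| $-z^3$ | 1 | 4 | 12 | 34 | 99 | 21.3 |
| $-z^2$ | 1 | 6 | 20 | 63 | 191 | 14.8 |

For $f=-z^2$, for instance, the list $(\nu_i)$ begins with

$$\lambda_1,\ \lambda_1,\ 2\lambda_1,\ 3\lambda_1,\ 4\lambda_1,\ \lambda_2,\ \lambda_2,\ 5\lambda_1 .$$

As $\Delta\to\infty$, eight equispaced samples locate four eigenvalues of the linear equation, and only two for either nonlinear equation. The table is unchanged if $f$ is multiplied by any nonzero constant.
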